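# The Minimax Risk in Testing Uniformity of Quantum States under Limited Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether a $d$-dimensional quantum state is maximally mixed against all states outside a Schatten $p$-ball, $p\le2$. The $n$ available copies are measured $t$ at a time, and each measurement may depend on all earlier outcomes. We let $n,d\to\infty$ while the normalized radius of the ball tends to zero at any rate. We find the exact limiting minimax risk when $t=1$, when $t=n$, and whenever both $t$ and $n/t$ tend to infinity. It is the risk of a Gaussian shift whose square is a weighted count of pairs of copies. A pair measured together has weight one. A pair measured in different rounds has a weight determined by the row lengths of a random Young diagram, asymptotic to $\frac{256}{27\pi^2}\frac{\sqrt t}{d}$ for $1\ll t\ll d^2$. For bounded $t\ge2$ we determine the shift within a factor $\sqrt2$. For intermediate $t$, the minimax test uses each block twice: it checks the current estimate of the state by a weak measurement and then improves that estimate.

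## I. Introduction

### A. Background and Motivation

Kipnis [1] found the limiting minimax risk for testing uniformity over $N$ categories when an $\ell_p$ ball of radius $\epsilon$ is removed. It equals $2\Phi(-u/2)$, where $\Phi$ is the normal distribution function and $u^2=\frac12n^2\epsilon^4N^{3-4/p}$. Such a formula ranks procedures that have the same order of sample complexity.

The quantum counterpart of the uniform distribution is the maximally mixed state $\rho_0=I/d$. Here the statistician chooses the measurement as well as the test, and joint measurements of many copies are costly. A risk formula should therefore say how many copies are saved by measuring $t$ of them jointly, and how much adaptivity can add. This paper gives such a formula.

### B. Problem Formulation

We receive $n=mt$ copies of a state $\rho$ on $\mathbb C^d$. A *$t$-copy protocol* has $m$ rounds. Each round applies a positive operator-valued measure (POVM) to $t$ fresh copies. The POVM may depend on earlier outcomes and on a random seed. Only classical information passes between rounds. For $p\in(0,2]$, let

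$$V_\epsilon=\{\rho:\|\rho-\rho_0\|_p\ge\epsilon\},\qquad R_t^*(V_\epsilon)=\inf\Big\{\Pr_{\rho_0}[\text{reject}]+\sup_{\rho\in V_\epsilon}\Pr_\rho[\text{accept}]\Big\}.$$

Here $\|\cdot\|_p$ is the $\ell_p$ norm of the eigenvalues, and the infimum is over $t$-copy protocols. All parameters may depend on $d$. We assume throughout that

$$n,d\to\infty,\qquad \eta:=\epsilon d^{1-1/p}\to0. \tag{1}$$

The same condition on the radius appears in [1]. For the trace norm, $\eta=\epsilon$.

### C. Previous Work

The order of the classical sample complexity is due to Paninski [3]. Constants were studied in [1], [2], [4], [5].

In the quantum problem with $p=1$, O'Donnell and Wright [6] proved that $\Theta(d/\epsilon^2)$ copies are necessary and sufficient when $t=n$; see also [7]. For $t=1$ the order is $d^{3/2}/\epsilon^2$. The upper bound, by measuring in a random basis, is due to Bubeck, Chen and Li [8]. The adaptive lower bound is due to Chen, Huang, Li and Liu [9]. For intermediate $t$, Wadhwa and Chen [10] give upper and lower bounds on the order. Their tests are built from tomography estimators and reach the order $d/\epsilon^2$ at $t=d^2$. Chen, Li and Liu [11] studied the corresponding tradeoff for tomography at high accuracy.

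These quantum results concern orders of magnitude. We know of no earlier determination of the limiting risk for any $t$.

### D. Contributions

Let $\lambda=(\lambda_1,\dots,\lambda_d)$ be the Robinson–Schensted–Knuth (RSK) shape of a word of $t$ independent uniform letters from $\{1,\dots,d\}$. Put

$$\Lambda=\mathbb E\sum_{i=1}^d\Big(\lambda_i-\frac td\Big)^2,\qquad \kappa=\frac{\Lambda}{td},$$

$$P=m\binom t2+\kappa\binom m2t^2,\qquad u=\frac{\eta^2}{d}\sqrt P. \tag{2}$$

Under (1), if $t=1$, or $t=n$, or both $t$ and $m$ tend to infinity, we prove that

$$R_t^*(V_\epsilon)=2\Phi(-u/2)+o(1). \tag{3}$$

The formula includes the following regimes.

| Regime | Asymptotic value of $u$ |
|---|---|
| $t=1$ | $n\eta^2/(\sqrt2\,d^{3/2})$ |
| $1\ll t\ll d^2$ and $n\gg d\sqrt t$ | $\frac{16}{3\sqrt6\,\pi}\,n\eta^2t^{1/4}/d^{3/2}$ |
| $1\ll t\ll n\ll d\sqrt t$ | $\eta^2\sqrt{nt}/(\sqrt2\,d)$ |
| $d^2\ll t\ll n$, or $t=n$ | $n\eta^2/(\sqrt2\,d)$ |

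For bounded $t\ge2$, the right side of (3) remains a lower bound, and it becomes an upper bound when $u$ is replaced by $u/\sqrt2$.

### E. Significance of the Contributions

The number $P$ counts pairs of copies, and $\kappa$ is the fraction of its value that a pair keeps when it is split between two rounds. The formula has two further consequences under (1).

First, with single copies, adaptivity does not improve even the leading constant. One random basis followed by the classical minimax test is asymptotically minimax. Second, when the number of rounds diverges, blocks of size $t$ match the constant of unrestricted measurements exactly when $t/d^2\to\infty$.

### F. Proof Technique

The upper bound builds a running estimate of $\rho-\rho_0$ with Keyl's measurement [12]. Before a block is used for estimation, we measure the current estimate on it with Gaussian noise. For large $t$, the noise level can be chosen so that neither task loses anything to first order.

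The lower bound uses a randomly rotated two-point spectrum, as in [6], and follows the likelihood-ratio martingale, as in [9]. Integration by parts on the unitary group gives a sharp bound on its quadratic variation. This step does not linearize the likelihood of a block, so $t\eta^2$ may be large.

Keyl's measurement and the quantity $\sum\lambda_i^2$ were used for tomography in [11]. The gentleness of noisy collective measurements is studied in [14]. The benefit of combining learning with verification has a classical analogue in [13].

### G. Paper Outline

Section II collects preliminary results. Section III states the main results and the test, and Section IV discusses open cases. The proofs are in Section V and the Appendix.

## II. Preliminaries

### A. Notation and Haar Averages

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}AB$ for Hermitian matrices. The letter $C$ denotes constants that may change from line to line. Expectation under $\rho_0$ is $\mathbb E_0$. For a state $\rho$, put

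$$X=d\rho-I,\qquad \chi^2=\|X\|^2/d,\qquad \theta=t\chi^2/d,\qquad \theta_0=t\eta^2/d.$$

Hölder's inequality gives $\chi\ge\eta$ on $V_\epsilon$.

Let $\Sigma(A)=\sum_aA^{(a)}$, where $A^{(a)}$ acts on copy $a$. Expand $(I+X)^{\otimes t}=\sum_kX_k$, where $X_k$ collects the terms with $k$ factors $X$. Put $|G|_t^2=d^{-t}\operatorname{tr}G^2$. Let $\mathcal T$ average an operator over conjugation of all its tensor factors by one Haar unitary $U$. This is an orthogonal projection.

By the logarithmic Sobolev inequality in [15], an $L$-Lipschitz function $f$ of $U$ satisfies

$$\Pr[f\ge\mathbb Ef+x]\le e^{-dx^2/(CL^2)},\qquad \operatorname{Var}f\le (C/d)\,\mathbb E\|\nabla f\|^2. \tag{4}$$

**Lemma 1.** *Let $A,B$ be traceless and Hermitian.*

*(i) For $k\ge1$, $\|\langle A,UBU^*\rangle\|_{L^k}\le Ck\|A\|\|B\|/d$.*

*(ii) If $\theta$ is small enough, $r\in\{0,1,2\}$ and $k_0\in\{1,2\}$, then*
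$$\Big|\mathcal T\Big(B^{\otimes r}\otimes\sum_{k\ge k_0}X_k\Big)\Big|_t^2\le C(\|B\|^2/d)^r\theta^{k_0}.$$

### B. Properties of the Random Diagram

Schur–Weyl duality gives $(\mathbb C^d)^{\otimes t}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal S_\lambda$, where $\mathcal Q_\lambda$ and $\mathcal S_\lambda$ are irreducible representations of the unitary and symmetric groups. The projections $\Pi_\lambda$ onto the summands commute with every $A^{\otimes t}$ and every $\Sigma(A)$. Measuring them on $\rho^{\otimes t}$ yields a diagram distributed as the RSK shape of $t$ independent letters drawn from the spectrum of $\rho$; see [6], [16].

Put $\bar\lambda=(\lambda_i-t/d)_{i\le d}$. We identify vectors with diagonal matrices. The weights of $\mathcal Q_\lambda$ lie in the convex hull of the permutations of $\lambda$. Hence, for Hermitian $A$,

$$\|\Pi_\lambda\Sigma(A)\|_{\rm op}\le\|\bar\lambda\|\|A\|+(t/d)|\operatorname{tr}A|. \tag{5}$$

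**Lemma 2.**

*(i) We have $\kappa\le1$ and $\kappa\asymp\min(1,\sqrt t/d)$. Also, $\kappa\to1$ if and only if $t/d^2\to\infty$. If $t=1$, then $\kappa\sim1/d$. If $1\ll t\ll d^2$, then $\kappa\sim\frac{256}{27\pi^2}\frac{\sqrt t}d$.*

*(ii) Under every $\rho$, the centered variable $\|\bar\lambda\|-\mathbb E_\rho\|\bar\lambda\|$ is sub-Gaussian with variance proxy $Ct$. Moreover, $\mathbb E_0\|\bar\lambda\|^4\le C\Lambda^2$ and $\mathbb E_0\|\bar\lambda\|_\infty^2\le Ct$.*

*(iii) If $\theta$ is small enough, then $|\mathbb E_\rho f(\lambda)-\mathbb E_0f(\lambda)|\le C\theta(\mathbb E_0f^2)^{1/2}$ for every $f$.*

### C. The Swap Statistic

Let $F_{ab}$ exchange copies $a$ and $b$. On $r\ge2$ copies, the analogue of the centered collision count is $\Omega_r=\sum_{a<b}(F_{ab}-1/d)$ [6], [7]. It is a function of the diagram:

$$2\Omega_r=\|\bar\lambda\|^2+\sum_i\bar\lambda_i(d+1-2i)-r(d-1/d),\qquad \bar\lambda_i=\lambda_i-r/d. \tag{6}$$

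This rewrites the classical eigenvalue $\frac12\sum_i\lambda_i(\lambda_i-2i+1)$ of the sum of all transpositions.

**Lemma 3.** *Put $\theta_r=r\chi^2/d$. In the state $\rho^{\otimes r}$,*
$$\Omega_r=\tbinom r2\chi^2/d+\Omega'+\Omega'',$$
*where $\Omega'$ and $\Omega''$ are commuting, centered and uncorrelated, and $\Omega''$ is uncorrelated with every $\Sigma(A)$. They satisfy*
$$\operatorname{Var}\Omega'\le r^2\theta_r\|\rho\|_{\rm op},\qquad \operatorname{Var}\Omega''\le\tbinom r2,\qquad \mathbb E(\Omega'')^4\le Cr^4.$$
*If $r\to\infty$ and $\theta_r=O(1)$, then $\|\rho\|_{\rm op}\to0$ and the moments of $\Omega''/\binom r2^{1/2}$ converge to those of $\mathcal N(0,1)$.*

### D. Keyl's Measurement

Let $v_\lambda$ be a unit highest-weight vector of $\mathcal Q_\lambda$. Keyl's POVM has outcomes $(\lambda,U)$ and elements

$$M(\lambda,dU)=\dim\mathcal Q_\lambda\,|Uv_\lambda\rangle\langle Uv_\lambda|\otimes I_{\mathcal S_\lambda}\,dU.$$

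For a fixed large $b$, define

$$W=U\bar\lambda U^*\,\mathbf 1\{\|\bar\lambda\|_\infty\le b\sqrt t\},\qquad \Lambda_b=\mathbb E_0\|W\|^2,\qquad \kappa_b=\Lambda_b/(td).$$

Conjugating $\rho$ by a unitary conjugates $W$ by the same unitary, in law. Lemma 2(ii) and Cauchy–Schwarz give $1-O(1/b)\le\Lambda_b/\Lambda\le1$.

**Lemma 4.** *Put $\gamma=\log(e/\kappa)$ and suppose that $\gamma\theta$ is small enough. With constants depending only on $b$:*

*(i) $\big\|\mathbb E_\rho W-\frac{\Lambda_b}{d^2-1}X\big\|\le C\sqrt{\gamma\theta}\,\Lambda\|X\|/d^2$.*

*(ii) $\mathbb E_\rho\langle W,B\rangle^2\le C(1+d\kappa\gamma\sqrt\theta)\,\Lambda\|B\|^2/d^2$ for traceless Hermitian $B$.*

*(iii) $\|W\|^2\le C\Lambda$, $\ \|\mathbb E_\rho W^2\|_{\rm op}\le C\Lambda/d$, and $|\mathbb E_\rho\|W\|^2-\Lambda_b|\le C\theta\Lambda$.*

### E. Likelihood-Ratio Martingales

Put $\psi(x)=\min(x^2,x^4)$. We use the martingale central limit theorem [19, Cor. 3.1] in the following form. Suppose that, in probability, the conditional variances of a martingale difference array have sum tending to a constant $\sigma^2$, and the conditional expectations of $\psi$ have sum tending to zero. Then the row sums converge in law to $\mathcal N(0,\sigma^2)$.

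**Lemma 5.** *Let $L_j=r_1\cdots r_j$ be the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ on a filtration $(\mathcal F_j)_{j\le m}$, where $m\to\infty$. Suppose that for a constant $u_0\ge0$, in $\mathbb P_1$-probability,*
$$\Big(\sum_j\mathbb E_0[(r_j-1)^2\mid\mathcal F_{j-1}]-u_0^2\Big)_+\to0,\qquad \sum_j\mathbb E_0[\psi(r_j-1)\mid\mathcal F_{j-1}]\to0.$$
*Then every test of $\mathbb P_0$ against $\mathbb P_1$ has risk at least $2\Phi(-u_0/2)-o(1)$.*

## III. Main Results

All results in this section assume (1), and $u$ is given by (2).

### A. Upper Bound

**Theorem 6.** *If $t=1$, or $t=n$, or $t,m\to\infty$, then $R_t^*(V_\epsilon)\le2\Phi(-u/2)+o(1)$. If $t\ge2$ is bounded, then $R_t^*(V_\epsilon)\le2\Phi(-u/(2\sqrt2))+o(1)$.*

### B. Lower Bound

Let $Z_0$ be diagonal, with $\lceil d/2\rceil$ entries $-1$ and $\lfloor d/2\rfloor$ entries $z=\lceil d/2\rceil/\lfloor d/2\rfloor$. Thus $\operatorname{tr}Z_0=0$ and $\|Z_0\|_{\rm op}=z\to1$. Let $\pi^*$ be the law of

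$$\rho=(I+\eta Z)/d,\qquad Z=UZ_0U^*,\quad U\text{ Haar}.$$

Every eigenvalue of $Z$ has modulus at least one, so $\pi^*$ is supported on $V_\epsilon$.

**Theorem 7.** *Suppose that $m=1$ or $m\to\infty$, with no condition on $t$. Under $\pi^*$, every $t$-copy protocol has Bayes risk at least $2\Phi(-u/2)-o(1)$.*

### C. The Minimax Risk

Theorems 6 and 7 combine to give the main result.

**Theorem 8.** *If $t=1$, or $t=n$, or $t,m\to\infty$, then*
$$R_t^*(V_\epsilon)=2\Phi\Big(-\frac{\eta^2}{2d}\sqrt{\frac n2\big[t-1+\kappa(n-t)\big]}\Big)+o(1),$$
*and $\pi^*$ is asymptotically least favorable.*

The table in Section I-D follows from Lemma 2(i).

### D. The Minimax Test

For $t=n$, the test thresholds $\Omega_n$. For $t=1$, it measures all copies in one Haar-random basis and applies a centered chi-squared test.

For $t,m\to\infty$, put $K_0=0$ and $\nu=mt^{3/2}\kappa$. Round $j$ has two steps, which together form one POVM.

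1. Apply the measurement with Kraus operators
$$(2\pi\nu)^{-1/4}\exp\big\{-(x-\Sigma(K_{j-1}))^2/(4\nu)\big\},\qquad x\in\mathbb R.$$
Call the outcome $\zeta_j$.
2. Apply Keyl's measurement to the same copies. Record $W_j$ and the value $c_j$ of $\Omega_t$ given by (6). Set $K_j=K_{j-1}+W_j$.

Let $P_b$ and $u_b$ be given by (2) with $\kappa_b$ in place of $\kappa$. The test rejects when

$$T:=P_b^{-1/2}\sum_{j=1}^m(c_j+\zeta_j)>u_b/2. \tag{7}$$

A fraction $O(1/b)$ of the rounds is reserved for a screening test against distant alternatives, described in the proof. Finally, $b$ tends to infinity slowly. If $m\kappa\to0$, the statistic $\sum c_j$ alone suffices.

## IV. Discussions

### A. Small Blocks and Few Rounds

For bounded $t\ge2$, our estimates no longer make the disturbance from Step 1 negligible. We do not know the exact constant in that case. Theorem 8 also leaves out a bounded number $m\ge2$ of rounds.

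### B. Fixed Radius and Other Null States

The condition $\eta\to0$ lets us treat $(I+X)^{-1}$ as the identity when bounding the score. A fixed radius needs a finer estimate. For a null state other than $\rho_0$, the unitary invariance used in both bounds is lost.

## V. Proofs

It suffices to argue along subsequences, so we assume that all relevant numerical sequences converge in $[0,\infty]$.

### A. Proof of Theorem 6

The claim is trivial if $u\to0$. If $u\to\infty$, we decrease $\epsilon$ until $u$ is an arbitrarily large constant, which only enlarges $V_\epsilon$. So let $u\to u_0\in(0,\infty)$. Since $\kappa\le1$, we have $n\ge d/(C\eta^2)\gg d$.

Consider a sequence of states with $\chi/\eta\to s$. Either $\rho=\rho_0$ and $s=0$, or $\rho\in V_\epsilon$ and $s\in[1,\infty]$. A statistic that converges to $\mathcal N(s^2u_0,1)$ for finite $s$, and to $+\infty$ for $s=\infty$, gives the bound $2\Phi(-u_0/2)$.

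**The case $t=n$.** Use $\Omega_n/\binom n2^{1/2}$. Lemma 3 gives the normal limit for finite $s$. For $s=\infty$, the mean has order $n\chi^2/d\to\infty$ and the variance is $O(1+n\chi^2/d)$, so Chebyshev's inequality applies.

**The case $t=1$.** In the basis $U$, the outcome probabilities are $(1+y_i)/d$ with $y_i=(U^*XU)_{ii}$. Put $f=\sum y_i^2$. Then $\mathbb Ef=\|X\|^2/(d+1)$ and $\|\nabla f\|\le4\|X\|\max|y_i|$. Lemma 1(i) gives
$$\mathbb E\max_i y_i^2\le(d\,\mathbb Ey_1^4)^{1/2}\le C\|X\|^2d^{-3/2}.$$
By (4), $f=(1+o_P(1))\chi^2$.

Use a Poisson number of copies with mean $n-n^{2/3}$. This number exceeds $n$ with vanishing probability. Given $U$, the counts $O_i$ are independent Poisson variables with means $a_i=a(1+y_i)$, where $a\sim n/d\gg\sqrt d$. Consider
$$T=\frac1{a\sqrt{2d}}\sum_i\big[(O_i-a)^2-O_i\big].$$
Its conditional mean is $v=af/\sqrt{2d}$, which tends to $s^2u_0$ in probability. Its conditional variance is at most
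$$1+f/d+2a(f+f^{3/2})/d=1+o(v+v^{3/2}).$$
This settles $s=\infty$.

For finite $s$ we have $f\to0$ in probability, so $a_i\sim a$ uniformly. The centered summand is $[(O_i-a_i)^2-O_i]+2ay_i(O_i-a_i)$. The second terms have total variance $o(a^2d)$. The first terms have variances $2a_i^2$ and fourth moments $O(a^4)$. Lyapunov's theorem completes this case.

**The case $t\ge2$, $m\to\infty$.** Suppose first that $m\kappa\to0$. Since $m\kappa\ge n/(Ctd)$, we have $t\to\infty$. Also $P\sim m\binom t2$. Measure $\Omega_t$ in each round and use $P^{-1/2}\sum c_j$. For finite $s$, Lemma 3 and Lyapunov's theorem give the normal limit. For every state,

$$\mathbb E_\rho\sum_jc_j=m(t-1)\theta/2,\qquad \operatorname{Var}_\rho\sum_jc_j\le mt^2(1+\theta). \tag{8}$$

Hence $\sum c_j/(t\sqrt m)\to\infty$ in probability whenever $m\theta^2\to\infty$. This covers $s=\infty$.

From now on $m\kappa\ge1/C$, and constants may depend on $b$. Then $m\theta_0\sqrt\kappa\asymp1$ and $\gamma\le\log(Cm)$. If $m\theta^2=O(1)$, then $\gamma\theta\to0$ and Lemma 4 applies. If also $\rho\in V_\epsilon$, then $\theta\ge\theta_0$, and for every traceless $B$ with $\|B\|=\|X\|$,

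$$\frac{m\,\mathbb E_\rho\langle W,B\rangle^2}{(m\Lambda\chi^2/d)^2}\le\frac C{md\kappa\theta}+\frac{C\gamma}{m\sqrt\theta}\le\frac C{d\sqrt\kappa}+\frac{C\gamma\kappa^{1/4}}{\sqrt m}\to0. \tag{9}$$

*Step 1: screening.* Put $m'=\lceil m/b\rceil$ and $n'=m't$. Apply Keyl's measurement alone in $m'$ rounds, and let $K$ be the sum of the resulting matrices $W$. Measure $K$ on each of $n'$ further copies, and let $\zeta$ be the sum of the outcomes. Reject if
$$\sum_{j\le m'}c_j\ge bt\sqrt{m'}\quad\text{or}\quad\zeta\ge bn'\sqrt\kappa.$$
Under the null, $\mathbb E_0\zeta^2=n'm'\Lambda_b/d\le n'^2\kappa$. So the rejection probability is at most $2/b^2$.

Let $s=\infty$. If $m\theta^2\to\infty$, the first inequality holds with probability tending to one by (8). Otherwise put $y=n'\sqrt\kappa\,\chi^2/d$, which tends to infinity. By Lemma 4(i) and (9),
$$\mathbb E[\zeta\mid K]=n'\langle K,X\rangle/d=(1+o_P(1))\,(\Lambda_b/\Lambda)\,y\,n'\sqrt\kappa.$$
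By Lemma 4(i) and (iii),
$$\mathbb E\operatorname{Var}(\zeta\mid K)\le n'\big(m'\|\mathbb E_\rho W^2\|_{\rm op}+m'^2\|\mathbb E_\rho W\|^2\big)\le Cn'^2\kappa(1+y).$$
So the second inequality holds with probability tending to one.

It remains to treat finite $s$. Then $\chi\to0$, $m\theta\sqrt\kappa=O(1)$ and $m\theta^2=O(1)$. We now write $m$ and $n$ for the numbers of remaining rounds and copies. Screening and truncation together reduce $P$ by a factor $1-O(1/b)$. In Steps 2–4 we assume $t\to\infty$.

*Step 2: the effect of the weak measurement.* Condition on the past and write $K=K_{j-1}$. The Kraus operators commute with every $\Pi_\lambda$. Hence $(c_j,\zeta_j)$ has the joint law of the commuting observables $(\Omega_t,\Sigma(K))$, with independent $\mathcal N(0,\nu)$ noise added to the second.

After averaging over $\zeta_j$, the matrix entry of the state between eigenvalues $x,x'$ of $\Sigma(K)$ is multiplied by $e^{-(x-x')^2/(8\nu)}$. So the state entering Keyl's measurement is
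$$\mathbb E_\sigma\,(e^{i\sigma K}\rho e^{-i\sigma K})^{\otimes t},\qquad\sigma\sim\mathcal N(0,1/(4\nu)).$$
Define the self-adjoint contraction $\mathcal D_jA=\mathbb E_\sigma e^{i\sigma K}Ae^{-i\sigma K}$. The conditional mean of $W_j$ is $\mathcal D_j\mathbb E_\rho W$. The bounds (9) and Lemma 4(ii), (iii) hold conditionally for $W_j$. Also,

$$\|\mathcal D_jX-X\|\le\mathbb E|\sigma|\,\|[K,X]\|\le\|K_{j-1}X\|/\sqrt\nu. \tag{10}$$

*Step 3: the running estimate.* All bounds here are uniform in $j\le m$. Write $K_j$ as a martingale plus its predictable part. The squared norm of the predictable part is at most

$$m^2\|\mathbb E_\rho W\|^2\le C(m\Lambda/d)\,m\kappa\theta\le Cm\Lambda/d. \tag{11}$$

Orthogonality of martingale increments, Lemma 4(iii) and Doob's inequality give

$$\mathbb E\max_j\|K_j\|^2\le Cm\Lambda,\qquad \mathbb E\|K_jX\|^2\le C(m\Lambda/d)\|X\|^2. \tag{12}$$

By (10) and the choice of $\nu$, we get $\mathbb E\|\mathcal D_jX-X\|^2\le Ct^{-1/2}\|X\|^2$.

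The predictable part of $\langle K_j,X\rangle$ is $\sum_{i\le j}\langle\mathbb E_\rho W,\mathcal D_iX\rangle$. We evaluate it by Lemma 4(i) and bound the martingale part by (9). This gives

$$\mathbb E\big|\langle K_j,X\rangle-j\Lambda_b\chi^2/d\big|\le o(1)\,m\Lambda\chi^2/d. \tag{13}$$

Next, $\|K_j\|^2=\sum_{i\le j}\|W_i\|^2+2\sum_{i\le j}\langle K_{i-1},W_i\rangle$. By Lemma 4(iii), the first sum is $j\Lambda_b+o(m\Lambda)$ in $L^1$. By (11) and (12), the predictable part of the second is $O(m\Lambda/\sqrt d)$ in $L^1$. By Lemma 4(ii) and $\kappa\gamma\le1$, its martingale part has variance $O((m\Lambda)^2/d)$. Therefore

$$\mathbb E\big|\|K_j\|^2-j\Lambda_b\big|=o(m\Lambda). \tag{14}$$

*Step 4: asymptotic normality.* The conditional mean of $c_j+\zeta_j$ is $\binom t2\chi^2/d+t\langle K_{j-1},X\rangle/d$. By (13), these means add up to $P_b\chi^2/d+o_P(\sqrt P)$.

With $K=K_{j-1}$, the conditional variance of $\zeta_j$ is
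$$v_j=\nu+\frac td\Big(\|K\|^2+\operatorname{tr}KXK-\frac{\langle K,X\rangle^2}d\Big).$$
By (12), the last two terms in parentheses are $O(\chi m\Lambda)$ in $L^1$. With (14), this gives
$$\sum_j\mathbb E|v_j-(j-1)t^2\kappa_b|=o(P).$$
By Lemma 3, $c_j$ has conditional variance $(1+o(1))\binom t2$, and its conditional covariance with $\zeta_j$ is $o(t\sqrt{v_j})$. So the conditional variances of $c_j+\zeta_j$ add up to $(1+o_P(1))P_b$.

Since $\psi(x+y)\le16(\psi(x)+\psi(y))$, the condition on $\psi$ can be checked for the two terms separately. For $c_j$ it follows from $m\operatorname{Var}\Omega'=o(P)$ and $m\,\mathbb E(\Omega'')^4=o(P^2)$.

Given the past, $\zeta_j$ is a Gaussian variable plus $t$ independent variables bounded by $\|K_{j-1}\|$. Its fourth central moment is thus at most $Cv_j(v_j+\|K_{j-1}\|^2)$. We have $\max v_j=o_P(P)$. By (12) and $n\gg d$, we also have $\max\|K_j\|^2=O_P(nd\kappa)=o_P(P)$. So these fourth moments add up to $o_P(P^2)$.

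Hence $T-s^2u_b$ converges to $\mathcal N(0,1)$. The risk of (7) with screening is at most $2\Phi(-u_b/2)+2/b^2+o(1)$. Let $b\to\infty$.

*Step 5: bounded $t\ge2$.* Here $m\kappa\to\infty$, so $u\sim n\sqrt\kappa\,\eta^2/(\sqrt2d)$. After screening, use half the rounds for Keyl's measurement alone, and measure the resulting $K$ on each remaining copy. Estimates (12)–(14) hold with $\mathcal D_j$ the identity.

Given $K$, the sum of the outcomes has mean $(1+o_P(1))(n/2)^2\kappa_b\chi^2/d$ and variance $(1+o_P(1))(n/2)^2\kappa_b$. Its independent summands are bounded by $\|K\|=o_P(n\sqrt\kappa)$. It is therefore asymptotically normal, with shift $s^2u_b/\sqrt2+o(1)$. Threshold at $u_b/(2\sqrt2)$ and let $b\to\infty$. ∎

### B. Proof of Theorem 7

We may assume that $u\to u_0<\infty$ and fix the random seed. In Steps 1–4, $m\to\infty$. Then (2) gives

$$m\theta_0\sqrt\kappa\le C,\qquad m\theta_0^2\le C,\qquad\theta\sim\theta_0\to0. \tag{15}$$

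For $t=1$, the second bound follows from the first and $\kappa\sim1/d$.

Replace every POVM element $M$ by the family $(\Pi_\lambda M\Pi_\lambda)_\lambda$. This preserves the law of the original outcome and also reveals $\lambda$. Let $\mathcal F_j$ be generated by the first $j$ rounds. Their likelihood relative to $\rho_0$ has the form
$$\ell_j(X)=\prod_{i\le j}\operatorname{tr}\big[M_i(I+X)^{\otimes t}\big],$$
where $M_i\succeq0$ has trace one and is supported in the range of $\Pi_{\lambda^{(i)}}$.

Let $(B_\alpha)$ be an orthonormal basis of the Hermitian matrices consisting of $I/\sqrt d$ and traceless matrices. Derivatives $\partial_\alpha$ with respect to $X$ are taken only in the traceless directions. Define
$$S_j=\sum_\alpha\frac{\partial_\alpha\ell_j}{\ell_j}B_\alpha,\qquad H_j[A]=\sum_{\alpha,\beta}\frac{\partial_\alpha\partial_\beta\ell_j}{\ell_j}B_\alpha AB_\beta,$$
evaluated at $X=\eta Z$. Let $s_i$ and $h_i[A]$ be the same quantities for the $i$th factor alone. Given $Z$, they are martingale differences, and

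$$S_j=\sum_{i\le j}s_i,\qquad H_j[A]=S_jAS_j-\sum_{i\le j}s_iAs_i+\sum_{i\le j}h_i[A]. \tag{16}$$

Below, $\mathbb E$ refers to the joint law of $Z$ and the outcomes under $\pi^*$. All bounds are uniform in $j\le m$ and in the protocol.

*Step 1: the score.* For a POVM $(M_y)$, a positive definite state $\omega$ and any operator $G$, Cauchy–Schwarz gives
$$|\operatorname{tr}M_yG|^2\le\operatorname{tr}(M_y\omega)\operatorname{tr}(M_yG^*\omega^{-1}G).$$
Hence $\operatorname{tr}M_yG/\operatorname{tr}M_y\omega$ has second moment at most $\operatorname{tr}G^*\omega^{-1}G$ under $\omega$.

Take $\omega=\rho^{\otimes r}$ and let $G$ be a first or second derivative of $\omega$. Terms that differentiate different sets of copies are orthogonal for this form, because the directions are traceless. Also $\rho^{-1}\preceq2dI$. So, for the likelihood $\ell$ of any POVM on $r$ copies and any complex array $(x_{\alpha\beta})$,

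$$\mathbb E_\rho\Big(\frac{\partial_B\ell}\ell\Big)^2\le\frac{2r}d\|B\|^2,\qquad \mathbb E_\rho\Big|\sum x_{\alpha\beta}\frac{\partial_\alpha\partial_\beta\ell}\ell\Big|^2\le\frac{8r^2}{d^2}\sum|x_{\alpha\beta}|^2. \tag{17}$$

Apply the second bound to each matrix entry and use $\sum\|B_\alpha AB_\beta\|^2\le d^2\|A\|^2$. For $A\in\{Z,Z^2\}$, this yields

$$\mathbb E\|h_i[A]\|^2\le Ct^2d,\qquad \mathbb E\|H_j[A]\|^2\le Cn^2d. \tag{18}$$

Put $g=I+X$. For traceless $B$,
$$\langle s_i,B\rangle=\operatorname{tr}\big[\omega_i\,\Sigma(g^{-1/2}Bg^{-1/2})\big],$$
where $\omega_i$ is the state proportional to $(g^{1/2})^{\otimes t}M_i(g^{1/2})^{\otimes t}$. This state is supported in the range of $\Pi_{\lambda^{(i)}}$. Since $\operatorname{tr}Bg^{-1}=-\operatorname{tr}BXg^{-1}$, inequality (5) gives
$$\|s_i\|\le R_i:=\frac{\|\bar\lambda^{(i)}\|+\sqrt{t\theta}}{1-z\eta}.$$
The $R_i$ are identically distributed, and each is independent of $Z$ and of the earlier rounds. Lemma 2 and $\Lambda\ge t/C$ show that $\mathbb ER_i^2=(1+o(1))\Lambda$ and $\mathbb Ee^{R_i^2/(C\Lambda)}\le2$.

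For a Hilbert-space martingale whose increments are dominated in this way, Pinelis's inequality [20, Thm. 3.1] gives
$$\Pr[\|S_j\|\ge y]\le2e^{-xy}\big(\mathbb E[e^{xR_1}-xR_1]\big)^m\qquad(x>0).$$
The expectation is at most $e^{Cx^2\Lambda}$. Optimizing $x$ gives sub-Gaussian tails, and so

$$\big\|\,\|S_j\|^2\big\|_{L^k}\le Ckm\Lambda\qquad(k\ge1). \tag{19}$$

Finally, $\|S_j\|^2\le\sum_{i\le j}R_i^2+2\sum_{i\le j}\langle S_{i-1},s_i\rangle$. The first sum is $j\Lambda+o(m\Lambda)$ in $L^1$. By (17), the second is centered with variance at most $C(n/d)m\Lambda=o((m\Lambda)^2)$. Thus

$$\mathbb E(\|S_j\|^2-j\Lambda)_+=o(m\Lambda). \tag{20}$$

*Step 2: the posterior mean.* Let $D_\alpha$ differentiate a function of $Z$ along $x\mapsto e^{ixB_\alpha}Ze^{-ixB_\alpha}$ at $x=0$. Every such derivative has prior mean zero. Summing over the full basis,
$$\sum_\alpha B_\alpha AB_\alpha=(\operatorname{tr}A)I,\qquad\sum_\alpha B_\alpha\operatorname{tr}(B_\alpha A)=A.$$
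In particular, $\sum B_\alpha D_\alpha Z=idZ$. For a smooth matrix-valued $G$, taking the prior mean of $\sum B_\alpha D_\alpha(ZG)$ gives the Schwinger–Dyson identity

$$d\,\mathbb E_{\pi^*}[ZG]=i\,\mathbb E_{\pi^*}\sum_\alpha B_\alpha Z\,D_\alpha G. \tag{21}$$

Fix the outcomes and drop the index $j$ from $\ell,S,H$. We have $D_\alpha\ell=i\eta\ell\operatorname{tr}(B_\alpha[Z,S])$. Apply (21) first with $G=\ell I$ and then with $G=\ell SZ$, and divide by $\mathbb E_{\pi^*}\ell$. With $\hat Z_j=\mathbb E[Z\mid\mathcal F_j]$, the results are

$$d\hat Z_j=\eta\,\mathbb E[SZ^2-ZSZ\mid\mathcal F_j], \tag{22}$$

$$d\,\mathbb E[ZSZ\mid\mathcal F_j]=\mathbb E\big[\eta H[Z^2]Z-\eta ZH[Z]Z+\operatorname{tr}(Z^2S)I-\operatorname{tr}(ZS)Z\mid\mathcal F_j\big]. \tag{23}$$

We claim that

$$\mathbb E\big\|\mathbb E[ZSZ\mid\mathcal F_j]\big\|^2=o(m\Lambda). \tag{24}$$

By (17), the two trace terms in (23) contribute $O(n/d)$, which is $o(m\Lambda)$. For the other two terms, we bound $\eta^2\mathbb E\|H[A]\|^2/(d^2m\Lambda)$ in two ways.

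- The second bound in (18), with (15), gives $Cm\theta_0/(d\kappa)\le C/(d\kappa^{3/2})$.
- Equations (16), (18) and (19) give $\mathbb E\|H[A]\|^2\le C(m\Lambda)^2+Cmt^2d$. The ratio is then at most $Cm\theta_0\kappa+C\theta_0/(d\kappa)\le C\sqrt\kappa+C\theta_0$.

The first bound tends to zero when $\kappa\ge d^{-1/2}$, and the second does otherwise. This proves (24).

In (22), the term $\mathbb E[SZ^2\mid\mathcal F_j]$ has norm at most $z^2\,\mathbb E[\|S\|^2\mid\mathcal F_j]^{1/2}$. Combine this with (20), (24) and $\eta^2\Lambda/d^2=\theta_0\kappa$. For $x_j:=\theta_0\|\hat Z_j\|^2$, we obtain

$$\mathbb E(x_j-j\theta_0^2\kappa)_+=o(m\theta_0^2\kappa)=o(1/m). \tag{25}$$

*Step 3: two posterior draws.* Let $Z,Z'$ be independent draws from the posterior given $\mathcal F_j$, and put $w=\operatorname{tr}ZZ'$. Primes on $D$, $\ell$ and $S$ refer to $Z'$. Put $w_{\alpha\beta}=D_\alpha D'_\beta w$. Since $\sum D_\alpha^2Z=-2dZ$, one integration by parts in each variable gives, for smooth $\varphi$,
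$$\mathbb E_{\pi^*\otimes\pi^*}[w\varphi(w)\ell\ell']=\frac1{4d^2}\,\mathbb E_{\pi^*\otimes\pi^*}\sum_{\alpha,\beta}w_{\alpha\beta}\,D_\alpha D'_\beta[\varphi(w)\ell\ell'].$$
The matrix $w_{\alpha\beta}=\langle i[B_\alpha,Z],i[B_\beta,Z']\rangle$ has operator norm at most $4z^2$. Moreover,
$$\sum w_{\alpha\beta}^2=2d\operatorname{tr}(Z^2Z'^2)+2\operatorname{tr}Z^2\operatorname{tr}Z'^2+4w^2\le4z^4d^2+4w^2.$$
The vectors $(D_\alpha w)$ and $(D_\alpha\ell/\ell)$ have norms at most $2z^2\sqrt d$ and $2z\eta\|S\|$, respectively. Put $\xi=\eta(\|S\|+\|S'\|)/d$. Expand the derivative, normalize, and average over the outcomes. This gives

$$\mathbb E[w\varphi(w)]\le\mathbb E\Big[\Big(z^4+\frac{w^2}{d^2}+\frac{C\xi}{\sqrt d}\Big)|\varphi'(w)|+\frac Cd|\varphi''(w)|+C\xi^2|\varphi(w)|\Big]. \tag{26}$$

Both $Z$ and $Z'$ have the same joint law with the outcomes. So (15) and (19) give $\|\xi^2\|_{L^k}\le Ck\sqrt\kappa$. Take $\varphi(w)=w^{k-1}$ with $k$ even, and put $y=\|w\|_{L^k}$. Hölder's inequality and $|w|\le z^2d$ yield
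$$y^k\le Ck^{3/2}y^{k-2}+Ck^2y^{k-3}+Cky^{k-1}.$$
If $y\ge k$, the right side is at most $Cky^{k-1}$. So $y\le Ck$ in all cases. Using this in (26) with $\varphi(w)=w$, we conclude that

$$\|w\|_{L^k}\le Ck,\qquad\mathbb Ew^2\le1+o(1)+C\sqrt\kappa. \tag{27}$$

*Step 4: the likelihood ratio.* The likelihood-ratio factor of round $j+1$ is
$$r_{j+1}=\operatorname{tr}\big(M_{j+1}\,\mathbb E[(I+X)^{\otimes t}\mid\mathcal F_j]\big).$$
Write the conditional expectation as $I+G_1+G_2+G_3$, where
$$G_1=\eta\Sigma(\hat Z_j),\qquad G_2=\mathcal TX_2=\frac{\eta^2\operatorname{tr}Z_0^2}{d^2-1}\,\Omega_t.$$
For $t=1$ we have $G_2=G_3=0$. The three operators are orthogonal, because $G_2$ is the projection under $\mathcal T$ of $\mathbb E[X_2\mid\mathcal F_j]$. We have
$$|G_1|_t^2=x_j,\qquad |G_2|_t^2=(1+o(1))\tbinom t2\frac{\eta^4}{d^2},\qquad \big|\mathbb E[X_k\mid\mathcal F_j]\big|_t^2=\tbinom tk\Big(\frac{\eta^2}d\Big)^k\mathbb E[w^k\mid\mathcal F_j].$$
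By (27) and (15),
$$\mathbb E|G_3|_t^2\le\theta_0^2\big(o(1)+C\sqrt\kappa\big)+C\theta_0^3=o(1/m).$$

For $\mathcal F_j$-measurable Hermitian $G$ and even $k$, Jensen's inequality gives
$$\mathbb E_0[(\operatorname{tr}M_{j+1}G)^k\mid\mathcal F_j]\le d^{-t}\operatorname{tr}G^k.$$
With $k=2$ and (25), the null conditional variances of the $r_j$ add up to at most
$$\tbinom m2\theta_0^2\kappa+m\tbinom t2\eta^4/d^2+o_P(1)=u^2+o_P(1).$$

Under the normalized trace, $G_1$ is a sum of independent centered variables bounded by $z\eta$. Hence $d^{-t}\operatorname{tr}G_1^4\le3x_j^2+z^2\eta^2x_j$. Lemma 3 gives $d^{-t}\operatorname{tr}G_2^4\le C\theta_0^4$. Since $\psi(y_1+y_2+y_3)\le81(y_1^4+y_2^4+y_3^2)$,
$$\sum_j\mathbb E_0[\psi(r_{j+1}-1)\mid\mathcal F_j]\le C\big(\max_jx_j+\eta^2\big)\sum_jx_j+Cm\theta_0^4+o_P(1).$$
This tends to zero in probability by (15) and (25). Lemma 5 proves the theorem for $m\to\infty$.

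*Step 5: the case $m=1$.* We use a second-moment argument of the kind in [21]. Both $\rho_0^{\otimes n}$ and $\mathbb E_{\pi^*}\rho^{\otimes n}$ are scalar on each Schur–Weyl summand, so $\lambda$ is sufficient. Let $L$ be its likelihood ratio, and let $w$ be the overlap of two prior draws. Then
$$\mathbb E_0L^2=\mathbb E(1+\eta^2w/d)^n\le\mathbb Ee^{n\eta^2w/d}.$$
By (4), $w$ is sub-Gaussian with bounded variance proxy. Inequality (26) holds for the prior with $\xi=0$. Applied to $\varphi(w)=e^{xw}$, it shows that $f(x)=\mathbb Ee^{xw}$ satisfies $f'\le xf+o(1)$ on bounded intervals of $x\ge0$. Thus $f(x)\le e^{x^2/2}+o(1)$, and $\limsup\mathbb E_0L^2\le e^{u_0^2}$.

By Lemma 3, $T=\Omega_n/\binom n2^{1/2}$ converges to $\mathcal N(0,1)$ under the null and to $\mathcal N(u_0,1)$ under $\pi^*$. Let $Y$ be standard normal. For bounded continuous $\varphi$, expanding the square gives
$$\limsup\mathbb E_0(L-\varphi(T))^2\le\mathbb E\big(e^{u_0Y-u_0^2/2}-\varphi(Y)\big)^2.$$
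The right side can be made arbitrarily small. So $L$ converges in law to $e^{u_0Y-u_0^2/2}$ under the null. The Bayes risk $\mathbb E_0\min(1,L)$ therefore tends to $2\Phi(-u_0/2)$. ∎

## Appendix: Proofs of Technical Lemmas

### A. Proof of Lemma 1

For (i), we use the polar-decomposition comparison of [22]. Write a standard complex Gaussian matrix as $G=UR$. Then $U$ is Haar and independent of $R\succeq0$, whose law is invariant under conjugation. For traceless $B$, this invariance gives
$$\mathbb E\,RBR=aB,\qquad a=\frac{\mathbb E(\operatorname{tr}R)^2-d}{d^2-1}.$$
Since $\mathbb E\operatorname{tr}R^2=d^2$ and $\mathbb E\operatorname{tr}R^4=2d^3$, Hölder's inequality gives $(\mathbb E\operatorname{tr}R)^2\ge d^3/2$. So $a\ge d/4$.

Now $a\langle A,UBU^*\rangle=\mathbb E[\langle A,GBG^*\rangle\mid U]$. In eigenbases of $A$ and $B$, the Gaussian form is $\sum a_ib_j(|G_{ij}|^2-1)$. By Bernstein's inequality, its $L^k$ norm is at most $Ck\|A\|\|B\|$. Jensen's inequality proves (i).

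For (ii), since $\mathcal T$ is an orthogonal projection and $X$ is traceless, the left side equals
$$\sum_{k\ge k_0}\binom tk\mathbb E\big[\langle B,UBU^*\rangle^r(\langle X,UXU^*\rangle/d)^k\big].$$
By (i) and Hölder's inequality, this is at most $(\|B\|^2/d)^r\sum_{k\ge k_0}(C(k+r))^{k+r}\theta^k/k!$. For small $\theta$ the series is $O(\theta^{k_0})$. ∎

### B. Proof of Lemma 2

By Greene's theorem, $\lambda_1+\dots+\lambda_k$ is the largest total length of $k$ disjoint weakly increasing subsequences. Changing one letter therefore changes each partial sum by at most one.

The norm $\|\bar\lambda\|$ is the maximum of $\sum a_i\lambda_i$ over decreasing unit vectors $a$ with sum zero. By summation by parts, one letter changes such a sum by at most $a_1-a_d\le\sqrt2$. McDiarmid's inequality gives sub-Gaussian concentration with proxy $Ct$ for $\|\bar\lambda\|$, $\lambda_1$ and $\lambda_d$.

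O'Donnell and Wright [16] prove that $|\mathbb E_0\lambda_i-t/d|\le2\sqrt t$ for all $i$. Hence $\mathbb E_0\|\bar\lambda\|_\infty^2\le Ct$. Since

$$\|\bar\lambda\|^2\le\min\big(2t\|\bar\lambda\|_\infty,\ d\|\bar\lambda\|_\infty^2\big), \tag{28}$$

we get $\kappa\le C\sqrt t/d$. Taking null expectations in (6) gives

$$\Lambda+\mathbb E_0\sum_i\bar\lambda_i(d+1-2i)=t(d-1/d). \tag{29}$$

The sum in (29) equals $\sum_{i<j}(\lambda_i-\lambda_j)$. It lies between $d\|\bar\lambda\|_1/2$ and $d^{3/2}\|\bar\lambda\|$. Therefore
$$\kappa\le1,\qquad\kappa+d\sqrt{\kappa/t}\ge1-d^{-2}.$$
So $\kappa$ is bounded below when $t/d^2$ is, and $\kappa\to1$ when $t/d^2\to\infty$.

The number of rows of $\lambda$ is the length of a longest strictly decreasing subsequence. It is at least $k$ with probability at most $\binom tk/k!$, so its mean is at most $C\sqrt t$. Cauchy–Schwarz and Jensen's inequality give $\Lambda\ge t^{3/2}/C-t^2/d$. This proves $\kappa\asymp\min(1,\sqrt t/d)$.

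In particular $\Lambda\ge t/C$, and concentration gives $\mathbb E_0\|\bar\lambda\|^4\le C\Lambda^2$. This completes (ii). Also, $\mathbb E_0\|\bar\lambda\|_1\ge\Lambda_b/(b\sqrt t)$. By (29), $1-\kappa\ge\kappa d/(C\sqrt t)$, so $\kappa\to1$ forces $t/d^2\to\infty$.

For $t=1$ we have $\Lambda=1-1/d$. For $1\ll t\ll d^2$, Biane's theorem [17] says that the diagram, scaled by $t^{-1/2}$, converges in probability to the Logan–Shepp–Vershik–Kerov shape. In coordinates $s=x-y$, $v=x+y$, this shape is
$$|s|\le2,\qquad |s|\le v\le\Psi(s)=\tfrac2\pi\big(s\arcsin(s/2)+\sqrt{4-s^2}\big).$$
The first row and column are $O_P(\sqrt t)$, and (28) gives uniform integrability. Since $t^2/d=o(t^{3/2})$ and the shape is symmetric,
$$\frac\Lambda{t^{3/2}}\to\iint2x\,dx\,dy=\frac14\int_{-2}^2(\Psi(s)^2-s^2)\,ds=\frac{256}{27\pi^2}.$$

For (iii), the observable $f(\lambda)$ is invariant under $\mathcal T$, and $\mathcal TX_1=0$. Apply Cauchy–Schwarz and Lemma 1(ii) with $r=0$ and $k_0=2$. ∎

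### C. Proof of Lemma 3

We use the moment method, as in [18]. Put
$$\Omega'=(r-1)\Sigma(\rho-\operatorname{tr}\rho^2),\qquad\Omega''=\sum_{a<b}h_{ab},\qquad h_{ab}=F_{ab}-\rho^{(a)}-\rho^{(b)}+\operatorname{tr}\rho^2.$$
These commute because $\Sigma(\rho)$ commutes with permutations. Averaging $h_{ab}$ over either copy in the state $\rho$ gives zero. This proves the orthogonality claims and the bound on $\operatorname{Var}\Omega''$. The variance of the observable $\rho$ in the state $\rho$ is at most $\operatorname{tr}(\rho X^2)/d^2\le\|\rho\|_{\rm op}\chi^2/d$, which gives the bound on $\operatorname{Var}\Omega'$.

The $k$th moment of $\Omega''$ is a sum over ordered lists of $k$ edges. A term vanishes if some vertex has degree one. Every other term involves at most $k$ vertices and is bounded by $4^k$. So the moment is $O_k(r^k)$, and only unions of disjoint cycles contribute at order $r^k$.

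Under the last hypotheses, $\|\rho\|_{\rm op}^2\le(1+\chi^2)/d\to0$. In the leading terms we may thus replace $h_{ab}$ by $F_{ab}$. A permutation other than the identity has expectation at most $\|\rho\|_{\rm op}$.

The transpositions along a cycle of length $l\ge3$ never multiply to the identity: all but the last form a path, and so multiply to an $l$-cycle. Only disjoint double edges remain. For even $k$ their number is asymptotic to $(k-1)!!\binom r2^{k/2}$, and for odd $k$ there are none. ∎

### D. Proof of Lemma 4

The bound $\|W\|^2\le C\Lambda$ follows from (28) and Lemma 2(i). For $r=1,2$, put $\mathcal W_r=\sum_\lambda\int W^{\otimes r}\otimes M(\lambda,dU)$. Then $\mathcal T\mathcal W_r=\mathcal W_r$, and

$$\mathbb E_\rho\langle W,B\rangle^r=\sum_kd^{-t}\operatorname{tr}\big[\mathcal W_r\,\mathcal T(B^{\otimes r}\otimes X_k)\big]. \tag{30}$$

We first show that

$$|\mathcal W_r|_t^2\le C(\Lambda\kappa\gamma)^r. \tag{31}$$

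By the definition of $M$, the left side is the mean of $\langle\bar\lambda,U\bar\lambda U^*\rangle^r\mathbf 1\{\|\bar\lambda\|_\infty\le b\sqrt t\}$. Here $\lambda$ has its null law, and $U$ has probability density $\dim\mathcal Q_\lambda|\langle v_\lambda,Uv_\lambda\rangle|^2$ relative to Haar measure. If $t\ge d^2$, then (31) follows from $\|W\|^2\le C\Lambda$.

Let $t<d^2$. On the truncation event, $\lambda_1\le C\sqrt t$. The hook-content formula and $\dim\mathcal S_\lambda\le\sqrt{t!}$ show that the density of $U$ is at most
$$\dim\mathcal Q_\lambda\le(d+\lambda_1)^t/\sqrt{t!}\le e^{Ct\gamma}.$$
The function $f(U)=\|\lambda^{1/2}U\lambda^{1/2}\|$ is $\lambda_1$-Lipschitz, with Haar mean square $t^2/d$. Also $\langle\bar\lambda,U\bar\lambda U^*\rangle=f^2-t^2/d$. By (4), under the tilted law,
$$\Pr[f\ge t/\sqrt d+x]\le\exp\{Ct\gamma-dx^2/(Ct)\}.$$
Hence $\|f^2\|_{L^2}\le Ct^2\gamma/d\le C\Lambda\kappa\gamma$, which proves (31).

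The expectation of $X_1=\Sigma(X)$ in the vector $Uv_\lambda$ is $\langle U\bar\lambda U^*,X\rangle$. So for $r=1$, the terms $k=0,1$ of (30) add up to
$$\mathbb E_0[\langle W,B\rangle\langle W,X\rangle]=\Lambda_b\langle B,X\rangle/(d^2-1).$$
By Cauchy–Schwarz, (31) and Lemma 1(ii), the sum of the other terms has modulus at most
$$C\sqrt{\Lambda\kappa\gamma/d}\;\theta\|B\|=C\sqrt{\gamma\theta}\,\Lambda\|X\|\|B\|/d^2.$$
This proves (i). For $r=2$, the term $k=0$ is $\Lambda_b\|B\|^2/(d^2-1)$. The other terms add up to at most $C\Lambda\kappa\gamma\sqrt\theta\,\|B\|^2/d$. This proves (ii).

The eigenvalues of $W$ lie between $-\min(t/d,b\sqrt t)$ and $b\sqrt t$. Therefore
$$W^2\preceq b\sqrt t\,\big(W+2\min(t/d,b\sqrt t)I\big).$$
By (i), $\sqrt t\,\|\mathbb E_\rho W\|\le C\sqrt\theta\,\Lambda/d$. By Lemma 2(i), $\sqrt t\min(t/d,b\sqrt t)\le C\Lambda/d$. This bounds $\mathbb E_\rho W^2$. The last claim of (iii) follows from Lemma 2(iii). ∎

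### E. Proof of Lemma 5

Let $v_j=\mathbb E_0[(r_j-1)^2\mid\mathcal F_{j-1}]$. Let $\tau\le m$ be the last index at which $\sum_{j\le\tau}v_j\le u_0^2+\delta$ and the corresponding sum for $\psi$ is at most $\delta$. Both sums are predictable, so $\tau$ is a stopping time. If $\delta\to0$ slowly enough, then
$$\mathbb E_0|L_m-L_\tau|\le2\,\mathbb P_1[\tau<m]\to0.$$

Under $\mathbb P_0$, the stopped array $(r_j-1)_{j\le\tau}$ has bounded total conditional variance and satisfies the conditional Lindeberg condition. Hence its largest term tends to zero in probability. By [19, Thm. 2.23], its sum of squares differs from $\sum_{j\le\tau}v_j$ by $o_P(1)$. Taylor's formula gives
$$\log L_\tau=\sum_{j\le\tau}(r_j-1)-\frac12\sum_{j\le\tau}v_j+o_P(1).$$

Put $a^2=u_0^2+\delta-\sum_{j\le\tau}v_j$ and $\tilde L=L_\tau e^{aY-a^2/2}$, where $Y$ is an independent standard normal variable. Append $aY$ to the array in $m$ Gaussian pieces of equal variance. The martingale central limit theorem shows that $\log\tilde L$ converges to $\mathcal N(-u_0^2/2,u_0^2)$. By Jensen's inequality, the smallest risk satisfies
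$$\mathbb E_0\min(1,L_m)\ge\mathbb E_0\min(1,\tilde L)-o(1)=2\Phi(-u_0/2)-o(1).\qquad∎$$
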